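\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Last-Iterate Convergence of Posterior Sampling\\ for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior sampling learns by drawing a model from the posterior and acting optimally for the draw. Its known guarantees mostly concern the sum of the losses over all episodes, which leaves open how good the policy of any given episode is. This paper bounds that last iterate for the unmodified algorithm under an arbitrary prior. In episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$, the expected suboptimality in every episode $k$ is $\tilde O(\sqrt{H^3SA/k}+H^3S^2A/k)$, and the leading term is optimal. The randomized policy also converges almost surely, at rate $\tilde O(k^{-1/2})$. For bandits with $A$ arms, we determine the worst case over priors up to constants: it is $\min\{1,\sqrt{A\log A/k}\}$. Thus the last iterate can be worse than the average iterate, by exactly a factor $\sqrt{\log A}$ in the worst-case rate. We also show that neither bounded cumulative regret nor a bounded information ratio gives a corresponding guarantee for the last iterate.
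\end{abstract}

\section{Introduction}

Many learning systems are in use while they are still learning. A recommender serves each visitor with its current policy, and a clinic treats each patient with the protocol that it favors on that day. Reinforcement learning (RL) models such a system as an agent that acts repeatedly in an unknown Markov decision process (MDP). Posterior sampling \cite{thompson,strens} is among the simplest methods for this task. Its cumulative Bayesian regret has been bounded for bandits \cite{rvr14,rvr16,bubeck} and for MDPs \cite{osband13,osband17}. A bound on the sum, however, allows any particular episode to be very poor. The visitor who arrives in episode $k$ is affected only by the policy of episode $k$, which we call the \emph{last iterate}.

A standard way to extract one good policy from a regret bound is to return the policy of a random past episode. Another is to return the decision with the best posterior mean \cite{rvr18}. Neither describes what the algorithm actually plays. For that question, Sellke and Slivkins \cite{sellke} showed that in bandits whose arms are \emph{independent} under the prior, the expected reward of posterior sampling never decreases. The last iterate is then at least as good as the average. Leike et al.\ \cite{leike} proved convergence in mean for countable classes of environments, without a rate. To our knowledge, no last-iterate rate was known for general correlated priors or for MDPs.

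In this paper, we obtain such rates with no assumption on the prior. They matter whenever the individual round matters. For example, in models of competing platforms, each user chooses a platform according to its Bayesian expected reward in the current round \cite{mansour}. Similarly, an operator may have to freeze a learning system at a time that depends on the data, and then needs a guarantee that holds in all episodes at once.

Unlike in the independent case, the expected reward is not monotone under a correlated prior, so a different monotone quantity is needed. We use the amount of unexplored territory that the \emph{true optimal policy} would meet. This policy is unknown, but it does not change, so the quantity decreases along every sample path. Posterior sampling relates its expectation to the exploration that the agent really performs. The main step is to bound the loss of an episode by the sum of two copies of this quantity, one for the true model and one for the sampled model, without losing the optimal rate. The identity between true and sampled models comes from \cite{rvr14,osband13}. The variance and recursion estimates follow Azar et al.\ \cite{azar}, and truncated recursions with inverse counts appear in M\'enard et al.\ \cite{menard}. Our lower bounds use Shamir's secret sharing \cite{shamir}. Priors built from codes were used earlier by Elder \cite{elder} in adaptive data analysis.

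Recently, Goo and Hong \cite{goo} established minimax optimality of posterior sampling for RL in terms of regret. Summing our bound over episodes gives a regret bound with the optimal leading term, and we do not claim that consequence as new. Liu et al.\ \cite{liu} introduced a frequentist last-iterate guarantee that is uniform in time. They obtained it for specially designed methods, such as elimination algorithms, and showed that optimism can fail to provide it. Our guarantee is Bayesian, and it concerns posterior sampling as it is ordinarily run.

The main contribution is a last-iterate bound for posterior sampling in tabular RL, with the optimal leading term under every prior and with a version that holds for all episodes simultaneously. For bandits, we find the exact order of the worst case, which separates the last iterate from the average iterate.

\section{Background}

\subsection{Episodic Markov Decision Process}

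There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. A \emph{cell} is a triple $x=(h,s,a)$ consisting of a step, a state and an action, so there are $SAH$ cells. A model $M$ assigns to each cell a joint law for a reward in $[0,1]$ and a next state. We write $r(x)$ for the mean reward, $P_x$ for the law of the next state, and $P_xf=\sum_{s'}P_x(s')f(s')$.

A policy $\pi$ chooses an action $\pi_h(s)$ for each step and state. Its value in $M$ is defined by
\[
V^\pi_{H+1}=0,\qquad V^\pi_h(s)=r(x)+P_xV^\pi_{h+1},\quad x=(h,s,\pi_h(s)).
\]
Let $V^*_h$ be the optimal value, and let $\pi_M$ be the optimal policy found by backward induction, with ties resolved in favor of the lowest index. For $x=(h,s,a)$, let $\sigma^2(x)$ be the variance of $V^*_{h+1}$ under $P_x$. When the model needs to be displayed, we write $V_M^\pi$ for $V_1^\pi(s_1)$. The \emph{gap} of a policy is
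\[
\Delta(M,\pi)=V_M^{\pi_M}-V_M^\pi\in[0,H].
\]
The case $S=H=1$ is the bandit problem with $A$ arms, where episodes are called rounds. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

\subsection{Problem Formulation}

The true model $M^*$ is drawn once from a prior that the agent knows. The prior may correlate all rewards and transitions in any way. Let $\F_k$ be the history of the first $k-1$ episodes, and let $\nu_k$ be the law of $M^*$ given $\F_k$. In episode $k$, posterior sampling plays $\pi_k=\pi_{M_k}$ for a draw $M_k\sim\nu_k$.

\begin{definition}
The last-iterate gap in episode $k$ is $\Delta_k=\Delta(M^*,\pi_k)$. The gap of the randomized policy in episode $k$ is
\[
\bar\Delta_k=\E[\Delta_k\mid\F_k,M^*]=\int\Delta(M^*,\pi_M)\,\nu_k(dM).
\]
\end{definition}

Thus $\bar\Delta_k$ is the suboptimality, in the true model, of the mixture of policies that the agent is about to use. It averages only over the current draw. The cumulative Bayesian regret is $\sum_{j\le k}\E\Delta_j$. Our goal is to bound $\E\Delta_k$ for each $k$, and $\bar\Delta_k$ for all $k$ simultaneously.

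\section{Posterior Sampling Algorithm}

Algorithm \ref{alg} is the method of \cite{strens,osband13}. For bandits it is Thompson sampling. It has no tuning parameter and does not know when it will be evaluated.

\begin{algorithm}[htbp]
\caption{Posterior Sampling for Reinforcement Learning}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Prior $\nu_1$
\For{episodes $k=1,2,\dots$}
\State Draw $M_k\sim\nu_k$ with fresh randomness.
\State Compute $\pi_k=\pi_{M_k}$ by backward induction.
\State Follow $\pi_k$ for $H$ steps, and record the states, actions and rewards.
\State Condition $\nu_k$ on these observations to obtain $\nu_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Given $\F_k$, the models $M^*$ and $M_k$ are independent and identically distributed. In particular, for every bounded measurable $\phi$,
\begin{equation}\label{eq:ps}
\E[\phi(\F_k,M^*)\mid\F_k]=\E[\phi(\F_k,M_k)\mid\F_k].
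\end{equation}

The analysis also uses the empirical model. Let $n_k(x)$ be the number of visits to cell $x$ before episode $k$. Let $\hat r(x)$ and $\hat P_x$ be the empirical reward and transition law from these visits. For an unvisited cell, take $\hat r(x)=0$ and let $\hat P_x$ be uniform. Values in this model are written $\hat V^\pi_h$, with $\hat V^\pi=\hat V_1^\pi(s_1)$, and they lie in $[0,H]$. The episode will be clear from the context.

\section{Convergence Results}

We first state the result for MDPs. Let $\ell_k=\log(3SAHk)$.

\begin{theorem}\label{thm:rl}
For every prior, Algorithm \ref{alg} has the following properties.

(a) For every $k\ge1$,
\[
\E\Delta_k\le C\left(\ell_k\sqrt{\frac{H^3SA}{k}}+\ell_k^2\,\frac{H^3S^2A}{k}\right).
\]

(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\bar\Delta_k\le C\left(\ell_k^2\sqrt{\frac{H^3SA}{\delta k}}+\ell_k^4\,\frac{H^3S^2A}{\delta k}\right)\qquad\text{for all }k\ge1.
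\]
In particular, $\bar\Delta_k=O(k^{-1/2}\log^2k)$ almost surely.
\end{theorem}

For bandits we can identify the logarithmic factor. Let $a^*$ be the arm chosen by $\pi_{M^*}$, and let $p_a=\PP(a^*=a)$.

\begin{theorem}\label{thm:bandit}
Consider bandits with $A$ arms and rewards in $[0,1]$.

(a) For every prior and every $k\ge1$,
\[
\E\Delta_k\le C\sum_{a:\,p_a>0}\sqrt{\frac{p_a\log(e/p_a)}{k}}\le C\sqrt{\frac{A\log(eA)}{k}}.
\]

(b) For every $A\ge16$ and $k\ge2$, there is a finitely supported prior, under which the optimal arm is unique, such that
\[
\E\Delta_k\ge\frac1{64}\min\left\{1,\sqrt{\frac{A\log A}{k}}\right\}.
\]
\end{theorem}

For comparison, Bubeck and Liu \cite{bubeck} proved that $\frac1k\sum_{j\le k}\E\Delta_j\le14\sqrt{A/k}$ for every prior on rewards in $[0,1]$. Part (b) shows that their bound fails for the last iterate. It follows that the monotonicity theorem of \cite{sellke} does not extend to general correlated priors.

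The last result shows that cumulative guarantees cannot simply be converted into last-iterate guarantees. The information ratio in round $j$ is $\E[\Delta_j\mid\F_j]^2$ divided by the mutual information, under the posterior, between $a^*$ and the arm and reward of that round. If it is always at most $1$, then the average of $\E\Delta_j$ over the first $k$ rounds is at most $\sqrt{(\log A)/k}$ \cite{rvr16}.

\begin{theorem}\label{thm:noreduction}
For every $k\ge2$, there is a prior on bandits with $8k$ arms such that $\sum_{j\ge1}\Delta_j\le1$ almost surely, the information ratio is at most $1$ in every round, and $\E\Delta_k\ge1/8$.
\end{theorem}

The proofs are organized as follows. We first show that the true and the sampled models both fit the data (Section \ref{sec:fit}), and that two such models agree on how well a policy has been explored (Section \ref{sec:transfer}). We then bound the gap by a sum of one term for each model (Section \ref{sec:split}). The term of the true model decreases with time, which gives Theorem \ref{thm:rl} (Section \ref{sec:mono}). Section \ref{sec:bandit} proves Theorem \ref{thm:bandit}(a), and Section \ref{sec:lower} proves the two lower bounds. Section \ref{sec:general} records an extension to structured problems.

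\subsection{The True and the Sampled Models Fit the Data}\label{sec:fit}

Throughout Sections \ref{sec:fit}--\ref{sec:mono}, fix $k\ge1$ and $\epsilon>0$, and set
\begin{equation}\label{eq:par}
K=2k,\quad L=\log(6S^2AHK^3),\quad \eta=\frac1{4H},\quad \lambda=\frac{\epsilon}{48H^2},\quad m=\frac{L}{\lambda H}+22SHL.
\end{equation}

\begin{definition}
A model $M$ \emph{fits} in episode $j$ if, for every cell $x=(h,s,a)$ with $n=n_j(x)\ge1$ and every state $s'$,
\begin{align}
|\hat r(x)-r(x)|&\le\sqrt{L/n},\label{eq:fit1}\\
|(\hat P_x-P_x)V^*_{h+1}|&\le\sqrt{2\sigma^2(x)L/n}+HL/n,\label{eq:fit2}\\
|\hat P_x(s')-P_x(s')|&\le\sqrt{2P_x(s')L/n}+L/n.\label{eq:fit3}
\end{align}
Here $r$, $P$, $V^*$ and $\sigma^2$ are those of $M$.
\end{definition}

\begin{lem}\label{lem:fit}
Let $\mathcal E$ be the event that $M^*$ fails to fit in some episode $j\le K$. Then $\PP(\mathcal E)\le K^{-2}$. For each $j\le K$, the probability that $M_j$ fails to fit in episode $j$ is also at most $K^{-2}$.
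\end{lem}

\begin{proof}
Condition on $M^*$, which fixes $V^*$. Generate an independent sequence of observations for each cell in advance, and let the $n$th visit read the $n$th entry. For fixed $x$ and $n$, each of the $S+2$ inequalities fails with probability at most $2e^{-L}$, by Hoeffding's inequality for \eqref{eq:fit1} and Bernstein's inequality for the others. A union bound over cells and $n\le K$ gives $2(S+2)SAHKe^{-L}\le K^{-2}$. The second claim follows from \eqref{eq:ps}.
\end{proof}

We will use one consequence of \eqref{eq:fit3} repeatedly. Since $\sqrt{2pL/n}\le\eta p+L/(2\eta n)$, every function $f$ on the states satisfies
\begin{equation}\label{eq:rel}
|(\hat P_x-P_x)f|\le\eta P_x|f|+\frac{8SHL}{n}\|f\|_\infty .
\end{equation}
This holds for all $f$ at once, so $f$ may depend on the data.

\subsection{Models That Fit Agree on How Well a Policy Is Explored}\label{sec:transfer}

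Give each cell the cost $c_j(x)=\min\{1,m/n_j(x)\}$, with cost $1$ for an unvisited cell. For a model $M$ and a policy $\pi$, define
\begin{equation}\label{eq:U}
U_{H+1}=0,\qquad U_h(s)=\min\{1,\;c_j(x)+P_xU_{h+1}\},\quad x=(h,s,\pi_h(s)),
\end{equation}
and put
\[
G_j(M,\pi)=U_1(s_1),\qquad X_j(M)=G_j(M,\pi_M).
\]
Backward induction gives two properties. First, $G_j(M,\pi)$ is at most the expected total cost of the cells that $\pi$ visits in $M$. Second, for fixed $M$ and $\pi$, it is nonincreasing in $j$ along every sample path, because the counts never decrease.

\begin{lem}\label{lem:transfer}
If $M$ and $M'$ both fit in episode $j$, then $G_j(M',\pi)\le6\,G_j(M,\pi)$ for every policy $\pi$.
\end{lem}

\begin{proof}
Use primes for quantities of $M'$. We claim that for every cell $x$ and every $f$ with values in $[0,1]$,
\begin{equation}\label{eq:onestep}
P'_xf\le(1+1/H)P_xf+c_j(x).
\end{equation}
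This is clear if $c_j(x)=1$. Otherwise $c_j(x)=m/n$ with $n=n_j(x)$. Applying \eqref{eq:rel} to both models gives
\[
(1-\eta)P'_xf\le(1+\eta)P_xf+16SHL/n.
\]
Since $(1+\eta)/(1-\eta)\le1+1/H$ and $16/(1-\eta)\le22$, the claim follows.

Let $\kappa_h=2(1+1/H)^{H-h}$. We show by backward induction that $U'_h\le\kappa_hU_h$. Both sides vanish for $h=H+1$. For $h\le H$, the inequality is clear if $U_h(s)=1$. Otherwise, \eqref{eq:onestep} gives
\[
U'_h(s)\le2c_j(x)+(1+1/H)\kappa_{h+1}P_xU_{h+1}\le\kappa_hU_h(s).
\]
Finally, $\kappa_1\le2e<6$.
\end{proof}

\subsection{The Gap Splits into One Term for Each Model}\label{sec:split}

Inequality \eqref{eq:fit2} controls only the optimal value function. For other policies, the next lemma allows the estimation error to contain half of the gap of the policy. This avoids an additional factor $\sqrt S$ in the leading term.

\begin{lem}\label{lem:eval}
If $M$ fits in episode $j$, then every policy $\pi$ satisfies
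\[
|\hat V^\pi-V^\pi_M|\le\tfrac12\Delta(M,\pi)+\tfrac{\epsilon}{8}+2H\,G_j(M,\pi).
\]
\end{lem}

\begin{proof}
Let $d_h=|\hat V^\pi_h-V^\pi_h|$ and $g_h=V^*_h-V^\pi_h$. Both take values in $[0,H]$. Fix $x=(h,s,\pi_h(s))$, and suppose first that $c_j(x)<1$, so that $c_j(x)=m/n$. We have
\begin{align*}
\hat V^\pi_h(s)-V^\pi_h(s)={}&\hat r(x)-r(x)+(\hat P_x-P_x)V^*_{h+1}\\
&+(\hat P_x-P_x)(\hat V^\pi_{h+1}-V^*_{h+1})+P_x(\hat V^\pi_{h+1}-V^\pi_{h+1}).
\end{align*}
Apply \eqref{eq:fit1}, \eqref{eq:fit2} and \eqref{eq:rel}, using $|\hat V^\pi_{h+1}-V^*_{h+1}|\le\min\{H,d_{h+1}+g_{h+1}\}$ and
\[
\sqrt{L/n}\le\lambda+\frac{L}{4\lambda n},\qquad\sqrt{2\sigma^2L/n}\le\lambda\sigma^2+\frac{L}{2\lambda n}.
\]
The coefficients of $1/n$ add up to at most $L/\lambda+9SH^2L\le Hm$. Therefore
\begin{equation}\label{eq:rec}
d_h(s)\le b(x)+Hc_j(x)+(1+\eta)P_xd_{h+1},\qquad b(x)=\lambda(1+\sigma^2(x))+\eta P_xg_{h+1}.
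\end{equation}
If $c_j(x)=1$, then \eqref{eq:rec} holds because $d_h\le H$.

Let $W_{H+1}=0$ and $W_h(s)=b(x)+P_xW_{h+1}$. Backward induction gives
\[
d_h\le(1+\eta)^{H-h}(W_h+HU_h).
\]
Indeed, this follows from $d_h\le H$ where $U_h(s)=1$, and from \eqref{eq:U} and \eqref{eq:rec} elsewhere. As $(1+\eta)^H\le2$,
\begin{equation}\label{eq:d1}
d_1(s_1)\le2W_1(s_1)+2H\,G_j(M,\pi).
\end{equation}

It remains to bound $W_1(s_1)=\E_\pi\sum_hb(x_h)$, where $\E_\pi$ refers to a trajectory of $\pi$ in $M$, with states $s_h$ and cells $x_h$. The Bellman inequality gives $g_h(s_h)\ge P_{x_h}g_{h+1}$. Hence $\E_\pi P_{x_h}g_{h+1}\le g_1(s_1)=\Delta(M,\pi)$ for every $h$. Since rewards are nonnegative, we also have $H\ge V^*_h(s_h)\ge P_{x_h}V^*_{h+1}\ge0$. Using $V^*_{H+1}=0$ to shift the index,
\begin{align*}
\E_\pi\sum_h\sigma^2(x_h)&=\E_\pi\sum_h\left[V^*_{h+1}(s_{h+1})^2-(P_{x_h}V^*_{h+1})^2\right]\\
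&\le\E_\pi\sum_h\left[V^*_h(s_h)^2-(P_{x_h}V^*_{h+1})^2\right]\\
&\le2H\,\E_\pi\sum_h\left[V^*_h(s_h)-V^*_{h+1}(s_{h+1})\right]\le2H^2.
\end{align*}
Thus $W_1(s_1)\le3\lambda H^2+\eta H\Delta(M,\pi)=\epsilon/16+\Delta(M,\pi)/4$. Substituting in \eqref{eq:d1} proves the lemma.
\end{proof}

\begin{lem}\label{lem:split}
If $M$ and $M'$ both fit in episode $j$, then
\[
\Delta(M,\pi_{M'})\le\epsilon+28H\big(X_j(M)+X_j(M')\big).
\]
\end{lem}

\begin{proof}
Write $\pi=\pi_M$, $\pi'=\pi_{M'}$ and $D=\Delta(M,\pi')+\Delta(M',\pi)$. The empirical values cancel in the identity
\[
D=(V^\pi_M-\hat V^\pi)+(\hat V^{\pi'}-V^{\pi'}_M)+(V^{\pi'}_{M'}-\hat V^{\pi'})+(\hat V^\pi-V^\pi_{M'}).
\]
Apply Lemma \ref{lem:eval} to each of the four terms. The first and third involve a policy with zero gap. By Lemma \ref{lem:transfer}, $G_j(M,\pi')\le6X_j(M')$ and $G_j(M',\pi)\le6X_j(M)$. Hence
\[
D\le D/2+\epsilon/2+14H\big(X_j(M)+X_j(M')\big).
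\]
Rearranging and using $\Delta(M,\pi')\le D$ completes the proof.
\end{proof}

\subsection{The Optimal Policy Is Well Explored in Every Episode}\label{sec:mono}

We now pass from a sum over episodes to a single episode.

\begin{lem}\label{lem:mono}
The random variable $Z=X_k(M^*)+\ind_{\mathcal E}$ satisfies $\E Z\le7SAH\,mL/k$.
\end{lem}

\begin{proof}
The sequence $X_j(M^*)$ is nonincreasing in $j$. By \eqref{eq:ps}, and then by Lemmas \ref{lem:fit} and \ref{lem:transfer},
\[
k\,\E X_k(M^*)\le\sum_{j=1}^k\E X_j(M^*)=\sum_{j=1}^k\E\, G_j(M_j,\pi_j)\le6\sum_{j=1}^k\E\, G_j(M^*,\pi_j)+2kK^{-2}.
\]
Episode $j$ is a trajectory of $\pi_j$ in $M^*$. So the last sum is at most the expected total cost of the cells actually visited in the first $k$ episodes. A cell is visited at most once per episode, and its successive visits occur at counts $0,1,2,\dots$. Its total cost is therefore at most $1+m(1+\log k)\le mL$. There are $SAH$ cells, so
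\[
\E Z\le6SAH\,mL/k+3K^{-2}\le7SAH\,mL/k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rl}]
Let $Y_j(M)=X_j(M)+\ind\{M\text{ does not fit in episode }j\}$. Since gaps are at most $H$, Lemma \ref{lem:split} gives, on every sample path,
\[
\Delta_j\le\epsilon+28H\big(Y_j(M^*)+Y_j(M_j)\big).
\]
Average over $M_j\sim\nu_j$. The last term becomes $\E[Y_j(M^*)\mid\F_j]$. For $k\le j\le2k$ we have $Y_j(M^*)\le Z$, and so
\begin{equation}\label{eq:master}
\bar\Delta_j\le\epsilon+28H\big(Z+\E[Z\mid\F_j]\big),\qquad k\le j\le2k.
\end{equation}
Lemma \ref{lem:mono} and \eqref{eq:par} give
\begin{equation}\label{eq:EZ}
H\,\E Z\le C L^2\left(\frac{H^3SA}{\epsilon k}+\frac{H^3S^2A}{k}\right).
\end{equation}
For part (a), take expectations in \eqref{eq:master} at $j=k$, choose $\epsilon=L\sqrt{H^3SA/k}$, and use $L\le C\ell_k$.

For part (b), take $k=2^i$ and $\delta_i=\delta/((i+1)(i+2))$ for $i\ge0$, and choose $\epsilon=L\sqrt{H^3SA/(\delta_ik)}$. The process $\E[Z\mid\F_j]$ is a nonnegative martingale. By the inequalities of Markov and Doob, with probability at least $1-\delta_i$, both $Z$ and $\max_{j\le2k}\E[Z\mid\F_j]$ are at most $2\E Z/\delta_i$. On this event, \eqref{eq:master} and \eqref{eq:EZ} yield
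\[
\max_{k\le j\le2k}\bar\Delta_j\le C\left(L\sqrt{\frac{H^3SA}{\delta_ik}}+L^2\frac{H^3S^2A}{\delta_ik}\right).
\]
For these $j$ we have $L\le C\ell_j$, $1/\delta_i\le C\ell_j^2/\delta$ and $1/k\le2/j$. Since $\sum_i\delta_i=\delta$, a union bound proves the stated inequality. Letting $\delta\to0$ gives the almost sure rate.
\end{proof}

The leading term in part (a) is optimal up to logarithms. Summed over $T$ episodes, it gives $\tilde O(\sqrt{H^3SAT})$. Domingues et al.\ \cite{domingues} show that every algorithm has regret $\Omega(\sqrt{H^3SAT})$ on average over a finite family of MDPs, when $A\ge2$, $S$ exceeds a constant, $H\ge C\log S$ and $T\ge SAH$. The leading term dominates for $k\ge H^3S^3A$, up to logarithms. We do not claim that the second term is optimal.

The factor $\delta^{-1/2}$ in part (b) is also necessary. To see this, we use the divergence decomposition for bandits \cite[Lemma 15.1]{lattimore}. It states that the KL divergence between the laws of the history in two bandits is the sum over arms of the expected number of pulls, in the first bandit, times the divergence between the reward laws. We also use
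\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12\pm\gamma)\,\|\,\mathrm{Ber}(\tfrac12\mp\gamma)\big)\le16\gamma^2,\qquad0\le\gamma\le\tfrac14.
\end{equation}
Let $1/k\le p\le1/10$ and $\gamma=1/(16\sqrt{pk})$. Arm 1 always pays $1/2$. Arm 2 is $\mathrm{Ber}(\frac12+\gamma)$ with prior probability $p$ and $\mathrm{Ber}(\frac12-\gamma)$ otherwise. Let $\PP_+$ and $\PP_-$ be the corresponding laws of $\F_k$, and let $\rho_j$ be the posterior probability of the first case in round $j$. Since $\E\rho_j=p$, we have $\E_-\rho_j\le10p/9$. Hence $\PP_-(\rho_k\ge\frac12)\le2/9$ and $\mathrm{KL}(\PP_-\|\PP_+)\le10/144$. Pinsker's inequality gives $\PP_+(\rho_k\ge\frac12)<\frac12$. Thus, with probability greater than $\delta=p/2$, we have $\bar\Delta_k\ge\gamma/2=1/(32\sqrt{2\delta k})$.

\subsection{The Optimal Arm Is Rarely Under-Sampled}\label{sec:bandit}

For bandits, we apply the monotonicity argument separately to each arm and each sample size. This removes all logarithms in $k$. Let $a_j$ be the arm played in round $j$.

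\begin{lem}\label{lem:count}
Let $\tilde a$ be either $a^*$ or $a_k$. For every arm $a$ and every integer $n\ge1$,
\[
\PP\big(\tilde a=a,\;n_k(a)<n\big)\le\min\{p_a,\;n/k\}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:ps}, the probability is the same for both choices of $\tilde a$, and it is at most $p_a$. The events $\{a^*=a,\;n_j(a)<n\}$ decrease with $j$. Using \eqref{eq:ps} again,
\[
k\,\PP\big(a^*=a,\;n_k(a)<n\big)\le\sum_{j=1}^k\PP\big(a_j=a,\;n_j(a)<n\big)\le n,
\]
since arm $a$ is pulled at most $n$ times while its count is below $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bandit}(a)]
Let $r$ be the true means and $\hat r$ the empirical means before round $k$. By \eqref{eq:ps}, $\E\hat r(a^*)=\E\hat r(a_k)$. Hence
\[
\E\Delta_k\le\E|r(a^*)-\hat r(a^*)|+\E|r(a_k)-\hat r(a_k)|.
\]
Let $\tilde a$ be either $a^*$ or $a_k$, and fix an arm $a$ with $p=p_a>0$. We bound $\E[\ind\{\tilde a=a\}|r(a)-\hat r(a)|]$ by splitting on the count. The event $n_k(a)=0$ contributes at most $\min\{p,1/k\}\le\sqrt{p/k}$.

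Generate the rewards of arm $a$ in advance. For $i\ge0$, let $D_i$ be the largest absolute error of the mean of its first $n$ rewards over $2^i\le n<2^{i+1}$. The maximal form of Hoeffding's inequality, applied given $M^*$, yields $\PP(D_i\ge w)\le2\exp(-2^iw^2)$. By Lemma \ref{lem:count}, the event $E_i=\{\tilde a=a,\;2^i\le n_k(a)<2^{i+1}\}$ has probability at most $u_i=\min\{p,2^{i+1}/k\}$. Regardless of the dependence between $D_i$ and $E_i$,
\[
\E[D_i\ind_{E_i}]\le\int_0^\infty\min\{u_i,\,2e^{-2^iw^2}\}\,dw\le2\cdot2^{-i/2}u_i\sqrt{\log(e/u_i)}.
\]
Put $y_i=2^{i+1}/(kp)$, so that $u_i=p\min\{1,y_i\}$. The right side is at most
\[
2\sqrt{\frac{2p\log(e/p)}{k}}\;\min\{y_i^{1/2},y_i^{-1/2}\}\sqrt{1+\max\{0,\log(1/y_i)\}}.
\]
The $y_i$ form a geometric sequence with ratio $2$, so the sum over $i$ is at most $C\sqrt{p\log(e/p)/k}$. Summing over arms gives the first inequality. The second follows from the Cauchy--Schwarz inequality and $\sum_ap_a\log(1/p_a)\le\log A$.
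\end{proof}

\subsection{A Correlated Prior Can Single Out One Round}\label{sec:lower}

The reward laws of a bandit do not change with time. Nevertheless, a prior can keep a piece of information completely hidden until a chosen round.

Let $\omega$ be a random parameter with finitely many values. Suppose that it assigns to each arm the law of a \emph{base outcome}, which lies in a fixed finite subset of $[0,1]$. The \emph{base posterior} of $\omega$ is its prior reweighted by the likelihood of the base outcomes seen so far. Let $B=B(\omega)$ be a set of arms.

\begin{lem}\label{lem:secret}
For every $k\ge2$, there is a finitely supported bandit prior with parameter $(\omega,Q)$, where the law of $Q$ given $\omega$ depends only on $B$, such that the following hold.
\begin{enumerate}
\item[(i)] Each reward is a one-to-one function of the base outcome and a tag. Given $(\omega,Q)$, the tag is independent of the base outcome and its law depends only on $Q$. Differences between mean rewards are half the differences between mean base outcomes.
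\item[(ii)] For $j<k$, the law of $\omega$ given $\F_j$ is the base posterior.
\item[(iii)] With probability at least $7/8$, the law of $\omega$ given $\F_k$ is the base posterior conditioned on the true value of $B$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a prime $q>\max\{2^A,4k^2\}$, and encode the sets of arms by distinct elements of $\mathbb F_q$. Let $Q$ be a uniformly random polynomial of degree at most $k-2$ such that $Q(0)$ encodes $B$. The tag of a pull is $(\xi,Q(\xi))$, with $\xi$ drawn afresh and uniformly from $\mathbb F_q\setminus\{0\}$.

Let $d\in(0,1]$ be a lower bound on the distance between distinct base outcomes, and fix an injection $\psi$ from tags to $[0,d/2)$. For base outcome $y$, the reward is $y/2+\psi(\xi,Q(\xi))$. It lies in $[0,1]$ and determines both $y$ and the tag. The mean of the second term is the same for all arms, which proves (i).

Given $\omega$, the probability of a history is a product of four factors: the probabilities of the chosen arms given the preceding history, the probability of the points $\xi$, the likelihood of the base outcomes, and the probability that $Q$ takes the observed values. The first two do not depend on $\omega$. Given $Q(0)$, the values of $Q$ at up to $k-2$ distinct nonzero points are independent and uniform. So the fourth factor does not depend on $\omega$ for $j<k$, which proves (ii).

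The history $\F_k$ contains $k-1$ points. They are distinct with probability at least $1-\binom{k-1}{2}/(q-1)\ge7/8$, and then they determine $Q$. In this case the fourth factor equals $q^{-(k-2)}$ if $B(\omega)$ is the set encoded by $Q(0)$, and zero otherwise. This proves (iii).
\end{proof}

For Theorem \ref{thm:bandit}(b), we hide the optimal arm among many nearly optimal arms, so that it receives only about $k/A$ pulls. Just before round $k$, the agent learns a set that consists of the optimal arm and all the poor arms. Its data are then insufficient to tell which member of this set is optimal.

\begin{proof}[Proof of Theorem \ref{thm:bandit}(b)]
Let $\gamma=\frac1{16}\min\{1,\sqrt{A\log A/k}\}$. Let $\omega=(\Gamma,a^*)$, where $\Gamma$ is a uniformly random set of $\lceil A/2\rceil$ arms and the marked arm $a^*$ is uniform in $\Gamma$. Base outcomes are Bernoulli, with mean
\[
\tfrac12+\gamma+\zeta\ \text{ at }a^*,\qquad\tfrac12+\gamma\ \text{ on }\Gamma\setminus\{a^*\},\qquad\tfrac12-\gamma\ \text{ outside }\Gamma,
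\]
where $0\le\zeta<1/4$. Apply Lemma \ref{lem:secret} with $B=\Gamma^c\cup\{a^*\}$.

Consider the rule that draws $(\omega,Q)$ from the posterior and plays the marked arm of the draw. For $\zeta>0$, the marked arm is uniquely optimal, so this rule is Algorithm \ref{alg}. There are finitely many histories of a given length, and the supports of the reward laws do not depend on $\zeta$. Hence the probability of any event concerning the parameter and the first $k$ rounds is continuous in $\zeta$. We will show that, at $\zeta=0$,
\begin{equation}\label{eq:goal}
\PP\big(a_k\in B\setminus\{a^*\}\big)\ge3/8.
\end{equation}
For a small $\zeta>0$ this probability is then at least $1/4$. Each arm in $B\setminus\{a^*\}$ has gap at least $\gamma$, so $\E\Delta_k\ge\gamma/4$, as required.

Let $\zeta=0$. The likelihood of the base outcomes now depends only on $\Gamma$. By Lemma \ref{lem:secret}(ii), for $j<k$ the arm $a^*$ is uniform in $\Gamma$ given $(\Gamma,\F_j)$. Since $a_j$ is generated from $\F_j$ with fresh randomness, $\PP(a_j=a^*)\le2/A$. Thus $\E\,n_k(a^*)\le2k/A$.

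Given $(B,Q)$, the arm $a^*$ is uniform in $B$, and $|B|=\lfloor A/2\rfloor+1\ge A/2$. Let $\PP_{B,Q,a^*}$ be the law of $\F_k$ given $(B,Q,a^*)$. Let $\PP_{B,Q,0}$ be its law under the same rule and the same $Q$ when all arms in $B$ have base mean $\frac12-\gamma$ and all others have base mean $\frac12+\gamma$. These two bandits differ only at $a^*$, and the second does not depend on $a^*$. The divergence decomposition and \eqref{eq:kl} give
\[
I(a^*;\F_k\mid B,Q)\le\E\,\mathrm{KL}(\PP_{B,Q,a^*}\|\PP_{B,Q,0})\le16\gamma^2\,\E\,n_k(a^*)\le\tfrac18\log A.
\]
By Fano's inequality and $A\ge16$,
\[
\PP(a_k=a^*)\le\frac{\frac18\log A+\log2}{\log(A/2)}\le\frac12.
\]
By Lemma \ref{lem:secret}(iii), $\PP(a_k\in B)\ge7/8$. Together, these prove \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noreduction}]
Let $A=8k$, and let $\omega=(a^*,a^\circ)$ be a uniformly random pair of distinct arms. Base outcomes are deterministic: $1$ at $a^*$, $0$ at $a^\circ$, and $1-1/A$ elsewhere. Apply Lemma \ref{lem:secret} with $B=\{a^*,a^\circ\}$. The gap is $1/2$ at $a^\circ$ and $1/(2A)$ at the other suboptimal arms, so the gaps sum to at most $1$. A pull reveals whether the arm is optimal. Almost surely no suboptimal arm is pulled twice, and therefore $\sum_j\Delta_j\le1$.

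In any round, let $\rho_a$ be the posterior probability that $a$ is optimal, and let $w_a$ be its posterior mean gap. Then $w_a\le1-\rho_a$ and $\sum_aw_a\le1$. Pulling $a$ reveals $\ind\{a^*=a\}$, so it gives information at least $\rho_a\log(1/\rho_a)\ge\rho_aw_a$ about $a^*$. By the Cauchy--Schwarz inequality, the information gained in the round is at least
\[
\sum_a\rho_a^2w_a\ge\Big(\sum_a\rho_aw_a\Big)^2.
\]
The right side is the square of the posterior expected gap, so the information ratio is at most $1$.

Before round $k$, and as long as neither special arm has been pulled, the pair $\omega$ is uniform among the unpulled arms by Lemma \ref{lem:secret}(ii). Each such round finds a special arm with probability at most $2/(7k)$. So, with probability at least $1-\frac27-\frac18\ge\frac12$, neither has been pulled before round $k$ and the conclusion of Lemma \ref{lem:secret}(iii) holds. The agent then knows $B$, and both orderings of $B$ are equally likely. It plays $a^\circ$ with conditional probability $1/2$, which gives $\E\Delta_k\ge1/8$.
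\end{proof}

\subsection{Confidence-Interval Analyses Carry Over to the Last Iterate}\label{sec:general}

In contrast with the information ratio, one classical type of regret analysis does transfer. The argument is the elementary form of the one in Lemma \ref{lem:mono}. Consider any problem in which a decision $a$ has value $f_M(a)\in[0,1]$, with measurable optimal decisions. As before, $a^*$ is optimal for $M^*$, and $a_j$ is optimal for the posterior draw $M_j$ under the same selection rule.

\begin{prop}\label{prop:general}
Let $J_j(a)$ be $\F_j$-measurable intervals. Suppose that, with probability at least $1-\beta$, we have $f_{M^*}(a)\in J_j(a)$ for all $a$ and all $j\le k$. Then
\[
\E\Delta_k\le\frac1k\sum_{j=1}^k\E\,|J_j(a_j)|+2\beta,
\]
where $|J|$ is the length of $J$.
\end{prop}

\begin{proof}
Exchanging $M^*$ and $M_k$ gives $\E\Delta_k=\E[f_{M^*}(a^*)-f_{M_k}(a^*)]$. By \eqref{eq:ps}, with probability at least $1-2\beta$, the values of both models lie in all the intervals. On that event, the difference is at most $\min_{j\le k}|J_j(a^*)|\le\frac1k\sum_{j\le k}|J_j(a^*)|$. Finally, $\E|J_j(a^*)|=\E|J_j(a_j)|$ by \eqref{eq:ps}.
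\end{proof}

Sums of interval lengths are the quantities bounded in \cite{rvr14}. Those bounds therefore give last-iterate rates under every prior, such as $\tilde O(d/\sqrt k)$ for bounded linear bandits in dimension $d$, and the corresponding rates for classes of bounded eluder dimension. For MDPs, the usual intervals that cover all policies at once lose a factor $\sqrt S$, which is why Theorem \ref{thm:rl} uses Lemmas \ref{lem:transfer}--\ref{lem:split}.

\section{Conclusion}

We studied the policy that posterior sampling plays in an individual episode, under an arbitrary prior. In tabular MDPs, its expected gap has the optimal leading order in every episode, and the gap of the randomized policy vanishes almost surely at rate $\tilde O(k^{-1/2})$. In bandits, the worst-case last-iterate rate is $\sqrt{A\log A/k}$, while the average iterate achieves $\sqrt{A/k}$. A correlated prior can also place a constant loss in one late round even though the total regret and the information ratio are bounded.

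Our guarantees assume that the prior is correct and that posterior samples are exact. Last-iterate rates for every fixed model under standard priors, and the best possible second term in Theorem \ref{thm:rl}, remain open.

\end{document}
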